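\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Binary Matrix Completion with Exponentially Small Recovery Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a binary $m\times n$ matrix when each of its ones is revealed with probability $\delta$ and no zero is revealed. In the best general guarantee known to us, a singular value $\sigma$ of the target costs $\min(\sigma^2,\nu^2)$ wrong entries, where $\nu^2=(m+n)/\delta$. We reduce this cost to $\sigma^2\exp(-c\sigma^2/\nu^2)$. The bound needs no assumption on rank, incoherence, condition number or spectral gaps, and it extends to data containing false positives. It is attained with $O(\log(m+n))$ singular value decompositions, and a minimax lower bound matches it up to the constants in front and in the exponent. We also prove that large singular values have exponentially small cost in the nonconvex model of Liu and Shan with the capped $\ell_1$ regularizer. This holds even under unknown nonuniform sampling, and a linearly convergent algorithm reaches the same accuracy from any starting point.
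\end{abstract}

\noindent Binary matrix completion, Positive and unlabeled learning, Nonconvex regularizers, Minimax rates

\section{Introduction}
Matrix completion asks for a matrix of low or approximately low rank given some of its entries \cite{CR}. In link prediction and recommendation, the matrix is often binary and only ones are recorded. An empty position may then be a true zero or a missed one. This is positive and unlabeled (PU) matrix completion \cite{HND}.

Liu and Shan \cite{LS} proposed to treat the problem with a weighted square loss and a nonconvex regularizer of the singular values. Their main recovery guarantee \cite[Theorem 2]{LS} states that, with probability at least $1-\alpha$,
\begin{equation}\label{eq:LS}
\frac{\|\hat X-M\|_F^2}{mn}\le\frac{C}{\delta^2}\left(\sqrt{\frac{\log(2/\alpha)}{mn}}+b\right),\qquad
b=\frac{\sqrt m+\sqrt n+|\Omega_1|^{1/4}}{mn}.
\end{equation}
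Here $M$ is the target, $\Omega_1$ is its support and $\delta$ is the sampling rate. The printed statement has no hypothesis on $M$. Some dependence on $M$, such as the nuclear norm factor of \cite{HND}, is necessary, as we show in Section~\ref{sec:model}.

Take an $n\times n$ target of bounded rank whose nonzero singular values have order $n$. The rate in \eqref{eq:LS} is $1/(\delta^2n)$, and singular value thresholding gives $1/(\delta n)$ \cite{Xu}. We obtain $e^{-c\delta n}$, as one case of a bound valid for every nonzero binary matrix. Our contributions are the following.

\begin{itemize}
\item \emph{For the model of \cite{LS}, we prove a guarantee covering its three regularizers. With capped $\ell_1$, each singular value well above the noise level contributes exponentially little to the error. False positives and unknown nonuniform sampling are allowed (Theorem~\ref{th:model}). The same expected error is reached in polynomial time (Theorem~\ref{th:dc}).}
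\item \emph{We give a faster algorithm for uniform sampling which, in the PU setting, satisfies
\begin{equation}\label{eq:headline}
\E\|\hat X-M\|_F^2\le C\sum_i\sigma_i^2\exp\Big(-\frac{c\,\delta\sigma_i^2}{m+n}\Big),
\end{equation}
where the $\sigma_i$ are the singular values of $M$ (Theorem~\ref{th:fast}).}
\item \emph{We prove a lower bound of the same form for a wide family of spectra (Theorem~\ref{th:lower}).}
\end{itemize}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:model} gives the model, its guarantee and the lower bound. Section~\ref{sec:alg} presents and analyzes the algorithms. Section~\ref{sec:ex} contains examples and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\textbf{Notation}: We write $\|X\|$, $\|X\|_F$ and $\|X\|_*$ for the spectral, Frobenius and nuclear norms, and $\|X\|_1=\sum_{ij}|X_{ij}|$. Singular values $\sigma_i(X)$ are in decreasing order, and $\sigma_i=\sigma_i(M)$. The all-ones matrix is $J$, and $P^\perp=I-P$ for an orthogonal projector $P$. The largest row or column sum of $M$ is $\deg M$, and $N=m+n$. The letters $C,c$, with or without subscripts, denote positive absolute constants.

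\section{Related work}\label{sec:related}
Completion from one-bit observations was studied in \cite{DPBW}. Hsieh, Natarajan and Dhillon \cite{HND} introduced the PU version. When $\|M\|_*\le t$, their shifted estimator has mean square error of order $\delta^{-1}(\sqrt{\log(2/\alpha)/mn}+tb)$. Liu and Shan \cite{LS} combined the weighted loss of \cite{HND} with nonconvex regularizers.

Stronger bounds follow from singular value thresholding \cite{KLT,Chatterjee}. The closest result is due to Xu \cite[Theorem 1]{Xu}, whose observation model is the symmetric form of PU sampling. For $\delta n\ge C\log n$ it gives
\begin{equation}\label{eq:svt}
\|\hat X-M\|_F^2\le C\sum_i\min(\sigma_i^2,\,n/\delta)
\end{equation}
with high probability. At rank $r$ this is $O(rn/\delta)$, which is also the minimax rate of noisy real-valued completion \cite{Klopp}. Gui and Gu \cite{GG} showed that nonconvex penalties benefit from large singular values, with rates that remain polynomial. Up to a constant, \eqref{eq:headline} improves \eqref{eq:svt} term by term. The gain comes from the discreteness of the target.

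Exponential rates are known for clustering and related problems \cite{FC,GZ}. In particular, Fei and Chen \cite{FC} proved them for a semidefinite program when the target is the membership matrix of equal clusters. We take several ideas from their work: playing a linear loss against the entrywise tails of the projected noise, removing heavy rows inside the analysis, and robustness to monotone changes. Our main new ingredient is Lemma~\ref{lem:tangent}, which bounds these tails by the spectrum alone for an arbitrary binary target.

On exact recovery, recent work obtains the optimal sample size $O(\mu rn\log n)$ for $\mu$-incoherent matrices \cite{Yan,Hariri}. There the observed entries are noiseless and include zeros. Tran and Vu \cite{TV} recover noisy matrices of finite precision by truncating the SVD and rounding. They assume incoherence, rank at most $\log^2N$ and a sampling rate of order at least $N^{-1}\log^{10}N$. They need no lower bound on the smallest singular value, so their theorem and the exact recovery consequence of ours are not comparable.

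\section{Problem formulation}\label{sec:model}
Let $M\in\{0,1\}^{m\times n}$ be nonzero. We observe a binary matrix $A$ with independent entries following the class-conditional noise model \cite{NDRT}:
\begin{equation}\label{eq:obs}
\PP(A_{ij}=1)=\begin{cases}p,&M_{ij}=1,\\ q,&M_{ij}=0,\end{cases}\qquad \delta=p-q>0 .
\end{equation}
PU sampling is the case $q=0$, $p=\delta$. Throughout, $p$ and $q$ are known and $pN\ge1$.

Fix an integer $D$ with $\deg M\le D\le N$ such that
\begin{equation}\label{eq:D}
D=N\quad\text{or}\quad pD\ge\max(qN,\log N).
\end{equation}
The choice $D=N$ is always allowed and needs no knowledge of $M$. Smaller values give better bounds for sparse targets. Put
\[
d=pD,\qquad \nu=\sqrt d/\delta .
\]
We call $\nu$ the noise level. If $d\ge\log N$, let $A^\circ=A$. Otherwise obtain $A^\circ$ by setting to zero every row and column of $A$ with more than $9d$ ones. Let $Y=(A^\circ-qJ)/\delta$.

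\begin{lemma}\label{lem:norm}
There is an absolute constant $C_0\ge1$ such that the event $\mathcal G=\{\|Y-M\|\le C_0\nu\}$ has probability at least $1-N^{-2}e^{-d}$.
\end{lemma}

This follows from known concentration results; see Appendix~\ref{app:noise}. Our tuning parameters are
\[
\gamma=C_0\nu,\qquad \theta=400\gamma .
\]
Let $k$ be the number of singular values of $M$ above $2\theta$. Write $M=H+S$, where $H$ is the rank-$k$ truncated SVD. The cost of the large singular values will be
\begin{equation}\label{eq:Xi}
\Xi=\nu^2\sum_{i\le k}\exp\Big(-\frac{\delta^2\sigma_i^2}{2^{10}\,p\deg M}\Big).
\end{equation}
We also put
\[
\Upsilon=\Xi+\nu\|S\|_*+\nu^2e^{-d},\qquad
\Psi_c(M)=\sum_i\sigma_i^2e^{-c\sigma_i^2/\nu^2}.
\]
The last term of $\Upsilon$ is minor. It is always at most $\delta^{-2}$. Moreover $\sigma_1\le\deg M\le D$ and $\delta\le p$, so
\begin{equation}\label{eq:absorb}
\nu\ge1,\qquad\text{and}\qquad \nu^2e^{-d}\le\Xi\ \text{ if }k\ge1 .
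\end{equation}

\textbf{The model.} The estimator of \cite{LS} minimizes, over binary $X$, a spectral regularizer plus the loss
\[
L_\omega(X)=\omega\sum_{A_{ij}=1}(X_{ij}-1)^2+(1-\omega)\sum_{A_{ij}=0}X_{ij}^2 .
\]
We take $\omega=1-(p+q)/2$, which for $q=0$ is the weight of \cite{HND}.\footnote{The text of \cite{LS} takes $\omega=\delta/2$, which interchanges the two weights. With that choice and $\delta<2/3$, the binary minimizer of the expected loss is the zero matrix.} On binary matrices the loss is affine: $L_\omega(X)=\omega\|A\|_1+\delta\,\ell(X)$, where
\[
\ell(X)=\delta^{-1}\big\langle\tfrac{p+q}{2}J-A,\;X\big\rangle .
\]
After division by $\delta$, the model is therefore
\begin{equation}\label{eq:model}
\min_{X\in\{0,1\}^{m\times n}}\ \ell(X)+g(X),\qquad g(X)=\sum_i g_i(\sigma_i(X)).
\end{equation}
We assume that each $g_i$ is concave and nondecreasing, with $0\le g_i(s)\le2\gamma s$. The regularizer affects the guarantee through $B=\sum_i\beta_i$, where
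\[
\beta_i=g_i'(\sigma_i/2)^2\quad(i\le k),\qquad
\beta_i=\max_{0\le s\le\theta}\big(\gamma s-g_i(s)\big)\quad(i>k),
\]
and $g_i'$ is the right derivative. Table~\ref{tab:reg} evaluates $B$.

\begin{table}[t]
\centering
\caption{The three regularizers of \cite{LS}, and the nuclear norm.}\label{tab:reg}
\begin{tabular}{lll}
\toprule
 & $g_i(s)$ & Upper bound on $B$\\
\midrule
capped $\ell_1$ & $\gamma\min(s,\theta)$ & $0$\\
truncated nuclear norm & $\gamma s\,\mathbf 1\{i>\mu\}$ & $C\nu^2|k-\mu|$\\
log-sum penalty & $2\gamma\theta\log(1+s/\theta)$ & $C\nu^4\sum_{i\le k}\sigma_i^{-2}$\\
nuclear norm & $\gamma s$ & $C\nu^2k$\\
\bottomrule
\end{tabular}
\end{table}

A \emph{monotone modification} of $A$ replaces an arbitrary set of entries, which may depend on $A$ and $M$, by the corresponding entries of $M$. By coupling, this covers unknown entrywise probabilities $p_{ij}\ge p$ and $q_{ij}\le q$. Nonuniform sampling was left as future work in \cite{LS}.

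\begin{theorem}[Main Result 1]\label{th:model}
Let $\hat X$ solve \eqref{eq:model} for the data $A$, or for any monotone modification of $A$. Then
\[
\E\|\hat X-M\|_F^2\le C(\Upsilon+B).
\]
For every $\alpha\in(0,1)$, with probability at least $1-\alpha$,
\[
\|\hat X-M\|_F^2\le C\big(\Upsilon+B+\delta^{-2}\log(2/\alpha)\big).
\]
\end{theorem}

Appendix~\ref{app:model} contains the proof. To compare with \eqref{eq:LS}, take $q=0$, $D=N$ and capped $\ell_1$. Discarding all the exponential factors leaves $\Upsilon\le\nu\|M\|_*+\delta^{-2}$. The mean square error is at most one, and $\min(1,x^2)\le x$ for $x\ge0$. Hence
\[
\frac{\|\hat X-M\|_F^2}{mn}\le C\left(\frac1\delta\sqrt{\frac{\log(2/\alpha)}{mn}}+\frac{\|M\|_*\,b}{\sqrt\delta}\right).
\]
Even this weakened form improves both powers of $\delta$ in \eqref{eq:LS}, once the nuclear norm factor is restored there. We also have $\Upsilon\le C\nu^2\operatorname{rank}M$. If all nonzero singular values exceed $2\theta$, then $\Upsilon\le2\Xi$ and only the exponential term remains.

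The next theorem limits what any method can achieve. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{th:lower}
There is an absolute constant $c_0$ with the following property. Let $m\ge n$ and $p\le1/2$, and let $D\le N$ satisfy \eqref{eq:D}. Let $w_1\ge\dots\ge w_r\ge1$ be integers with sum $w_0$, where $2w_0\le\min(n,D)$ and $r+1\le c_0D$. Let $\mathcal M$ be the set of binary matrices of rank $r+1$ with $\deg M\le D$ and
\[
Dw_l/16\le\sigma_{l+1}(M)^2\le2Dw_l\qquad(0\le l\le r).
\]
Then $\mathcal M$ is nonempty, and every estimator satisfies
\[
\max_{M\in\mathcal M}\E\|\hat X-M\|_F^2\ge\frac1{64}\max_{M\in\mathcal M}\Psi_{128}(M).
\]
\end{theorem}

For example, take $m=n$, $q=0$, $p=1/2$, $D=N$, $w_1=\dots=w_r=1$ and $r$ proportional to $n$. The lower bound has order $n^2$. Under \eqref{eq:obs}, no estimator can therefore satisfy \eqref{eq:LS} for all binary $M$ with an absolute constant.

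\section{Algorithm}\label{sec:alg}
Problem \eqref{eq:model} is combinatorial. We first show that a short sequence of convex programs is as accurate as its solution. We then replace the convex programs by SVDs, which also lowers the cost of the small singular values.

\subsection{Basic algorithm}
Consider the capped $\ell_1$ model with the constraint relaxed to a box:
\begin{equation}\label{eq:box}
\min_{X\in[0,1]^{m\times n}}\ \ell(X)+\gamma\|X\|_*-\gamma\sum_i(\sigma_i(X)-\theta)_+ .
\end{equation}
Let $\sgn_\theta(X)=\sum u_iv_i^\top$, the sum running over the singular vector pairs of $X$ with $\sigma_i(X)>\theta$. This is a subgradient of the convex function $\sum_i(\sigma_i(X)-\theta)_+$. Linearizing that function gives Algorithm~\ref{alg:dc}, a matrix version of Zhang's multi-stage convex relaxation \cite{Zhang}. Below, $\operatorname{round}(X)_{ij}=\mathbf 1\{X_{ij}>1/2\}$ and $T=\lceil\log_2(2N)\rceil$.

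\begin{algorithm}[ht]
\caption{Basic algorithm}\label{alg:dc}
\KwIn{$A,p,q,D$ and any $X_0\in[0,1]^{m\times n}$.}
\For{$t=0,\dots,T-1$}{
let $X_{t+1}$ minimize $\ell(X)+\gamma\|X\|_*-\gamma\ip{\sgn_\theta(X_t)}{X}$ over $[0,1]^{m\times n}$, to additive accuracy $\eta=1/50$\;
}
\KwResult{$\hat X=\operatorname{round}(X_T)$}
\end{algorithm}

\subsection{Acceleration}
Two closed-form steps, followed by rounding, can replace the convex program.

\textbf{S1}. Project the iterate onto the ball $\{Z:\|Z-Y\|\le\gamma\}$. This is the constraint of the matrix Dantzig selector \cite{CP}. On $\mathcal G$ the ball contains $M$, so the projection does not increase the Frobenius error. It also brings the spectral error down to $2\gamma$, which keeps the rank out of our contraction factor.

\textbf{S2}. Project $Y$ onto the tangent space given by the large singular values of the result. Such projections are used to debias real-valued completion \cite{CFMY}. Most entries of the remaining noise are small, and rounding removes them. The rounded matrix then supplies a better tangent space.

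\subsection{The whole algorithm}
Algorithm~\ref{alg:fast} alternates these steps. It uses the same data in every iteration and does not need the rank.

\begin{algorithm}[ht]
\caption{Project and round}\label{alg:fast}
\KwIn{$A,p,q,D$.}
form $Y$ and set $X_0=0$\;
\For{$t=0,\dots,T-1$}{
compute an SVD $X_t-Y=\sum_i s_iu_iv_i^\top$\;
$Z_t=Y+\sum_i\min(s_i,\gamma)\,u_iv_i^\top$\;
let $P_t,Q_t$ project onto the spans of the left and right singular vectors of $Z_t$ with singular value above $\theta$\;
$X_{t+1}=\operatorname{round}\big(Y-P_t^\perp YQ_t^\perp\big)$\;
}
\KwResult{$\hat X=X_T$}
\end{algorithm}

\subsection{Algorithm analysis}
\textbf{Convergence analysis}. The convergence theorem of \cite{LS} bounds the smallest squared step of a proximal method by $O(1/T)$. For our algorithms, the distance to the target itself contracts geometrically down to the statistical error.

\begin{theorem}\label{th:dc}
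There is a random variable $\Gamma\ge0$ with $\E\Gamma\le C\Upsilon$ such that the following holds for $A$ and for every monotone modification of $A$. On $\mathcal G$, the iterates of Algorithm~\ref{alg:dc} satisfy
\[
\|X_t-M\|_1\le4^{-t}\|X_0-M\|_1+7(\Gamma+\eta),
\]
and every local minimizer $X$ of \eqref{eq:box} satisfies $\|X-M\|_1\le7\Gamma$. The output satisfies $\E\|\hat X-M\|_F^2\le C\Upsilon$.
\end{theorem}

\begin{theorem}[Main Result 2]\label{th:fast}
Under \eqref{eq:obs}, for every nonzero binary matrix $M$, the output of Algorithm~\ref{alg:fast} satisfies
\[
\E\|\hat X-M\|_F^2\le C\Big(\Xi+\sum_{i>k}\sigma_i^2\Big)\le 3C\,\Psi_c(M),\qquad c=(800C_0)^{-2}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:dc} and~\ref{app:fast}. Setting $q=0$ and $D=N$ in Theorem~\ref{th:fast} gives \eqref{eq:headline}. On each class in Theorem~\ref{th:lower}, the upper and lower bounds differ only in the constant in front and the constant in the exponent.

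\textbf{Time complexity}. Algorithm~\ref{alg:dc} solves $O(\log N)$ semidefinite programs to constant accuracy, so it runs in polynomial time. Algorithm~\ref{alg:fast} uses two SVDs per iteration, for a total of $O(mn\min(m,n)\log N)$ operations.

\section{Examples}\label{sec:ex}
We illustrate the bounds on three families of $n\times n$ targets, with $D=N$. We report no numerical experiments.

\textbf{Low rank}. Let $q=0$, and let $M$ have rank $r$ with $\sigma_r^2\ge c_1n^2/r$. Then \eqref{eq:headline} gives mean square error $Ce^{-c\delta n/r}$, while \eqref{eq:svt} gives $Cr/(\delta n)$. Mean square error $\epsilon$ thus needs $O(rn\log(2/\epsilon))$ observed ones instead of $O(rn/\epsilon)$. By Markov's inequality, $O(rn\log n)$ observed ones give exact recovery with high probability.

\textbf{Low rank with exceptions}. Let $M$ differ in $s$ entries from a binary matrix $M_0$ of rank $r$, with $\sigma_r(M_0)^2\ge\max(4s,C\nu^2\log N)$. Then $\sum_{i>r}\sigma_i^2\le s$ and $\sigma_r\ge\sigma_r(M_0)/2$. Algorithm~\ref{alg:fast} makes $O(s+1)$ errors in expectation, even if $M$ has full rank. For $q=0$, the right side of \eqref{eq:svt} has order at least $rn/\delta$.

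\textbf{Equal clusters}. Let $M$ consist of $K$ equal diagonal blocks of ones, so that $\sigma_1=\dots=\sigma_K=\deg M=n/K$. If $\delta^2/p\ge CK^2/n$, then $k=K$. Both algorithms then have expected error at most $C\|M\|_1\exp(-c\delta^2n/(pK))$. This is the condition and the rate of \cite[Theorem 1]{FC}, for independent rather than symmetric noise, obtained without using the block structure.

\section{Conclusion}\label{sec:concl}
For a binary target, a singular value well above the noise level contributes exponentially little to the recovery error, even with one-sided or corrupted observations. This holds for the capped $\ell_1$ model of \cite{LS} and for two polynomial-time algorithms, and the resulting bound has the minimax form.

Several questions remain. Our constants are large, and the best constant in the exponent is not determined. When singular values near or below $\nu$ dominate \eqref{eq:svt}, our bound has the same order as that one. Under monotone modifications we pay $\nu\sigma_i$ for a small singular value, and we do not know whether $\sigma_i^2$ is attainable there. Finally, we have not treated unknown $p$ and $q$.

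\appendix
\section{Noise and perturbation estimates}\label{app:noise}
Put
\[
W=(A-qJ)/\delta-M,\qquad E=(A-A^\circ)/\delta,\qquad W^\circ=W-E=Y-M .
\]
These always refer to the unmodified data. The entries of $W$ are independent and centered, with $|W_{ij}|\le1/\delta$ and $\E W_{ij}^2\le p/\delta^2$. Along any row or column, their variances sum to at most $(\delta D+qN)/\delta^2\le2\nu^2$.

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
Suppose that $d\ge\log N$. We use \cite[Corollary 3.12 and Remark 3.13]{BvH}, applied to the symmetric dilation. If an $m\times n$ matrix has independent centered entries bounded by one, and its row and column variance sums are at most $s^2$, then its norm exceeds $Cs+t$ with probability at most $Ne^{-t^2/C}$. Apply this to $\delta W$ with $s^2=2d$ and $t^2=4Cd$. The failure probability is at most $Ne^{-4d}\le N^{-2}e^{-d}$.

Suppose that $d<\log N$. Then $D=N$ and $d=pN\ge1$. View $A$ as a bipartite graph on $N$ vertices, whose largest edge probability is $d/N$. By \cite[Theorem 2.1]{LLV}, the following holds with probability at least $1-N^{-4}$. If the edges at any set of at most $10N/d$ vertices are deleted, leaving maximum degree $d'$, then the new adjacency matrix is within $C(\sqrt d+\sqrt{d'})$ of the original mean in spectral norm.

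It remains to count the trimmed vertices. By Chernoff's bound, a sum of independent Bernoulli variables with mean at most $t/8$ exceeds $t$ with probability at most $e^{-t}$. Let $h=\lceil N/d\rceil$. The probability that some $h$ rows each have more than $9d$ ones is at most
\[
(eN/h)^he^{-9dh}\le e^{-8dh}\le e^{-8N}.
\]
The same holds for columns. Outside these events at most $2N/d$ vertices are trimmed, and $d'\le9d$. The total failure probability is at most $N^{-4}+2e^{-8N}\le N^{-3}\le N^{-2}e^{-d}$.
\end{proof}

If $d\ge\log N$, then $E=0$. Otherwise, a one is deleted only if its row or its column has more than $9d-1\ge8d$ other ones. Hence
\begin{equation}\label{eq:E}
\E\|E\|_1\le 2mn\,p\,\delta^{-1}e^{-8d}\le\nu^2d\,e^{-8d}.
\end{equation}

The following inequality lets each summand keep its own scale. This is what makes an incoherence assumption unnecessary.

\begin{lemma}\label{lem:scalar}
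Let $\zeta_1,\dots,\zeta_L$ be independent and centered, with $|\zeta_l|\le b_l$, $b_l>0$ and $\sum_l\E\zeta_l^2\le\min_lb_l$. For $0<t\le1/2$,
\[
\E\Big(\Big|\sum_l\zeta_l\Big|-t\Big)_+^2\le3\sum_l\E\zeta_l^2\;e^{-t^2/(4b_l)} .
\]
\end{lemma}

\begin{proof}
We add the terms one at a time, as in Lindeberg's method, in the order $b_1\le\dots\le b_L$. Let $z_l=\zeta_1+\dots+\zeta_l$, $z_0=0$ and $f(x)=(|x|-t)_+^2$. The function $f$ vanishes on $[-t,t]$ and $f'$ is $2$-Lipschitz, so
\[
f(x+y)\le f(x)+f'(x)y+y^2\,\mathbf 1\{|x|>t-|y|\}.
\]
By independence,
\[
\E f(z_l)-\E f(z_{l-1})\le\E\zeta_l^2\cdot\PP(|z_{l-1}|>t-b_l).
\]
The summands of $z_{l-1}$ are bounded by $b_l$, and so is its variance. Take $s=t/(2b_l)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\E e^{\pm sz_{l-1}}\le e^{s^2b_l}$. The last probability is therefore at most
\[
2e^{-s(t-b_l)+s^2b_l}=2e^{t/2}e^{-t^2/(4b_l)}\le3e^{-t^2/(4b_l)}.
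\]
Summing over $l$ proves the lemma.
\end{proof}

Let $H=U\Sigma V^\top$ be the compact SVD, and put $P=UU^\top$ and $Q=VV^\top$. These are zero if $k=0$. Define
\[
\mathcal T(X)=X-P^\perp XQ^\perp,\qquad
\Lambda=\sum_{i,j}\big(|\mathcal T(W^\circ)_{ij}|-\tfrac14\big)_+ .
\]

\begin{lemma}\label{lem:tangent}
$\E\Lambda\le97\,\Xi$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Put $\kappa=2^{-10}$, $x_i=pP_{ii}/\delta^2$ and $y_l=\delta^2\sigma_l^2/(p\deg M)$. Indices with $P_{ii}=0$ contribute nothing below and are omitted. The squared norm of a row of $M$ is at most $\deg M$, so
\begin{equation}\label{eq:row}
\sum_{l\le k}U_{il}^2\sigma_l^2\le\deg M .
\end{equation}
Thus the mean of $y_l$ under the probability weights $U_{il}^2/P_{ii}$ is at most $1/x_i$. Jensen's inequality gives $P_{ii}e^{-\kappa/x_i}\le\sum_{l\le k}U_{il}^2e^{-\kappa y_l}$. Summing over $i$,
\begin{equation}\label{eq:jensen}
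\nu^2\sum_iP_{ii}e^{-\kappa/x_i}\le\Xi .
\end{equation}

Let $R$ be any deterministic $n\times n$ orthogonal projector. The entry $(PWR)_{ij}$ is the sum over $a,b$ of the independent terms $P_{ia}W_{ab}R_{bj}$. Since $\delta\le p$, such a term is bounded by $\sqrt{P_{ii}P_{aa}}/\delta\le\max(x_i,x_a)$. The total variance is at most $pP_{ii}R_{jj}/\delta^2\le x_i$. Lemma~\ref{lem:scalar} therefore applies, and we take $t=1/16$. Using $\sum_{b,j}\E W_{ab}^2R_{bj}^2\le2\nu^2$, $\sum_aP_{ia}^2=P_{ii}$ and \eqref{eq:jensen}, we get
\[
\E\sum_{i,j}\big(|(PWR)_{ij}|-\tfrac1{16}\big)_+^2
\le6\nu^2\sum_{i,a}P_{ia}^2\big(e^{-\kappa/x_i}+e^{-\kappa/x_a}\big)\le12\,\Xi .
\]
This covers $PWQ^\perp$, and the transposed argument covers $WQ$. Now
\[
\mathcal T(W^\circ)=PWQ^\perp+WQ-\mathcal T(E),
\]
and $(z-\frac18)_+\le4(z-\frac1{16})_+^2$. Hence $\E\Lambda\le96\,\Xi+\E\|\mathcal T(E)\|_1$.

The last term vanishes unless $d<\log N$, in which case $d=pN\ge1$. By \eqref{eq:row} and $\sigma_k\ge\nu$, we have $P_{ii}\le D/\nu^2\le p$. Each column of $P$ thus has $\ell_1$ norm at most $\sqrt{Np}=\sqrt d$, and the same holds for $Q$. Since $\mathcal T(E)=PE+EQ-PEQ$, it follows that $\|\mathcal T(E)\|_1\le3d\|E\|_1$. By \eqref{eq:E} and \eqref{eq:absorb}, its mean is at most $3\nu^2d^2e^{-8d}\le\nu^2e^{-d}\le\Xi$.
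\end{proof}

We also need a standard estimate of Davis--Kahan type.

\begin{lemma}\label{lem:pert}
For any matrix $X$, let $\tilde P,\tilde Q$ project onto its left and right singular subspaces with singular values above $\theta$. Then
\begin{align*}
\|\sgn_\theta(X)-UV^\top\|_F&\le\|X-H\|_F/\theta,\\
\|\tilde P-P\|_F+\|\tilde Q-Q\|_F&\le2\|X-H\|_F/\theta .
\end{align*}
\end{lemma}

\begin{proof}
Let $\bar X=\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ and define $\bar H$ likewise. Let $(x_a,\phi_a)$ and $(h_b,\psi_b)$ be their orthonormal eigensystems. For any function $f$,
\[
\|f(\bar X)-f(\bar H)\|_F^2=\sum_{a,b}\big(f(x_a)-f(h_b)\big)^2\ip{\phi_a}{\psi_b}^2 .
\]
Take $f(x)=\operatorname{sign}(x)\mathbf 1\{|x|>\theta\}$ or $f(x)=\mathbf 1\{|x|>\theta\}$. Each $h_b$ is zero or has modulus above $2\theta$, so $|f(x)-f(h_b)|\le|x-h_b|/\theta$ for all $x$. The sum is therefore at most $2\|X-H\|_F^2/\theta^2$. For the first choice, $f(\bar X)$ is the dilation of $\sgn_\theta(X)$. For the second, it is $\operatorname{diag}(\tilde P,\tilde Q)$. Both claims follow.
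\end{proof}

For the next two proofs, define
\[
G=P^\perp W^\circ Q^\perp,\qquad \Gamma=\Lambda+\|E\|_1+7\gamma\|S\|_* .
\]
On $\mathcal G$ we have $\|G\|\le\gamma$. Lemma~\ref{lem:tangent} and \eqref{eq:E} give $\E\Gamma\le C\Upsilon$. For $X\in[0,1]^{m\times n}$ and $\Delta=X-M$, we have $\|\Delta\|_F^2\le\|\Delta\|_1$, with equality for binary $X$. Moreover,
\begin{align}
\ell(X)-\ell(M)&\ge\tfrac12\|\Delta\|_1-\ip W\Delta,\label{eq:loss}\\
\ip{W-G}\Delta&\le\tfrac14\|\Delta\|_1+\Lambda+\|E\|_1,\label{eq:tan}\\
\|X-H\|_F^2&\le2\|\Delta\|_1+4\theta\|S\|_* .\label{eq:head}
\end{align}
For unmodified data \eqref{eq:loss} is an equality, since $\ell(X)=\ip{\frac12J-M-W}{X}$. A monotone modification $\tilde A$ satisfies $\ip{\tilde A-A}\Delta\le0$, so it can only increase the left side. Inequality \eqref{eq:tan} follows from $W-G=\mathcal T(W^\circ)+E$ and $|\Delta_{ij}|\le1$. Inequality \eqref{eq:head} follows from $X-H=\Delta+S$ and $\|S\|\le2\theta$.

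Finally, the complement of $\mathcal G$ contributes at most $mnN^{-2}e^{-d}\le e^{-d}$ to the expected error of any binary estimator.

\section{Proof of Theorem~\ref{th:model}}\label{app:model}
Define the convex function
\[
F(Z)=\max_{X\in\{0,1\}^{m\times n}}\Big\{\ip Z{X-M}+g(M)-g(X)-\tfrac38\|X-M\|_F^2\Big\}.
\]
Let $\varepsilon=\|\hat X-M\|_F$. Optimality of $\hat X$ and \eqref{eq:loss} give $\frac18\varepsilon^2\le F(Z)+\varepsilon\|W-Z\|_F$ for every $Z$. Hence
\begin{equation}\label{eq:F}
\varepsilon^2\le16F(Z)+64\|W-Z\|_F^2 .
\end{equation}

We claim that $F(W)\le\Gamma+4B$ on $\mathcal G$. Fix a binary $X$, and put $\Delta=X-M$ and $s_i=\sigma_i(X)$. Let $X_>=\tilde U\tilde\Sigma\tilde V^\top$ be the part of its SVD with $s_i>\theta$. We have $X_>=X\tilde V\tilde\Sigma^{-1}\tilde U^\top X$, $P^\perp H=0$ and $HQ^\perp=0$. Therefore
\[
\|P^\perp X_>Q^\perp\|_*\le\|P^\perp X\|_F\,\|XQ^\perp\|_F/\theta\le\|X-H\|_F^2/\theta .
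\]
Also $|\ip GM|=|\ip GS|\le\gamma\|S\|_*$. With \eqref{eq:head} and $\theta=400\gamma$, this gives
\begin{equation}\label{eq:G}
\ip G\Delta\le\gamma\sum_is_i\mathbf 1\{s_i\le\theta\}+\tfrac1{200}\|\Delta\|_F^2+5\gamma\|S\|_* .
\end{equation}

Next we bound $\chi_i=\gamma s_i\mathbf 1\{s_i\le\theta\}+g_i(\sigma_i)-g_i(s_i)$ in three cases.
\begin{itemize}
\item If $i>k$, then $\chi_i\le\beta_i+2\gamma\sigma_i$.
\item If $i\le k$ and $s_i\ge\sigma_i/2$, then $s_i>\theta$. By concavity,
\[
\chi_i\le g_i'(\sigma_i/2)\,|\sigma_i-s_i|\le4\beta_i+\tfrac1{16}(\sigma_i-s_i)^2 .
\]
\item If $i\le k$ and $s_i<\sigma_i/2$, then
\[
\chi_i\le\tfrac52\gamma\sigma_i\le10\gamma(\sigma_i-s_i)^2/\sigma_i\le\tfrac1{16}(\sigma_i-s_i)^2 .
\]
\end{itemize}
Mirsky's inequality $\sum_i(\sigma_i-s_i)^2\le\|\Delta\|_F^2$ now yields
\[
\sum_i\chi_i\le4B+2\gamma\|S\|_*+\tfrac1{16}\|\Delta\|_F^2 .
\]
Combine this with \eqref{eq:tan} and \eqref{eq:G}. Since $\frac14+\frac1{200}+\frac1{16}<\frac38$, the claim follows.

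Taking $Z=W$ in \eqref{eq:F} gives $\E\varepsilon^2\le16(\E\Gamma+4B)+e^{-d}\le C(\Upsilon+B)$.

For the tail bound, let $\mathcal K=\{Z:F(Z)\le4\E\Gamma+4B\}$. This set is closed and convex. By Markov's inequality and $\PP(\mathcal G^c)\le1/4$, we have $\PP(W\in\mathcal K)\ge1/2$. The entries of $W$ are independent and lie in intervals of length $1/\delta$. Talagrand's convex distance inequality \cite[Theorem 4.1.1]{Tal} thus gives, for the Frobenius distance,
\[
\PP(W\in\mathcal K)\;\PP\big(\operatorname{dist}(W,\mathcal K)>t/\delta\big)\le e^{-t^2/4}.
\]
Take $t^2=4\log(2/\alpha)$, and apply \eqref{eq:F} to the point of $\mathcal K$ nearest to $W$. \qed

\section{Proof of Theorem~\ref{th:dc}}\label{app:dc}
Work on $\mathcal G$ and put $\Delta=X_{t+1}-M$. Since $M$ is feasible, \eqref{eq:loss} gives
\[
\tfrac12\|\Delta\|_1\le\eta+\ip W\Delta+\gamma\|M\|_*-\gamma\|X_{t+1}\|_*+\gamma\ip{\sgn_\theta(X_t)}\Delta .
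\]
The two summands of $\gamma UV^\top+G$ have orthogonal row spaces and orthogonal column spaces, so this matrix has norm at most $\gamma$. Hence
\[
\gamma\|X_{t+1}\|_*\ge\ip{\gamma UV^\top+G}{X_{t+1}}
\ge\ip{\gamma UV^\top+G}\Delta+\gamma\|M\|_*-2\gamma\|S\|_* .
\]
Substituting, and using \eqref{eq:tan} and Lemma~\ref{lem:pert}, we obtain
\[
\tfrac14\|\Delta\|_1\le\eta+\Lambda+\|E\|_1+2\gamma\|S\|_*+\tfrac1{400}\|X_t-H\|_F\|\Delta\|_F .
\]
By \eqref{eq:head}, the last term is at most $\frac1{400}\|X_t-M\|_1+2\gamma\|S\|_*+\frac1{800}\|\Delta\|_1$. Therefore
\begin{equation}\label{eq:rec}
\|X_{t+1}-M\|_1\le\tfrac14\|X_t-M\|_1+5(\Gamma+\eta).
\end{equation}
Iterating proves the first assertion.

Let $X$ be a local minimizer of \eqref{eq:box}. Up to an additive constant, the convex objective built at $X_t=X$ lies above that of \eqref{eq:box} and agrees with it at $X$. So $X$ is a local, and hence global, minimizer of the convex objective. Inequality \eqref{eq:rec} applies with $X_{t+1}=X_t=X$ and $\eta=0$, and gives $\|X-M\|_1\le7\Gamma$.

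Finally, $4^{-T}mn\le1/16$, so on $\mathcal G$
\[
\|\hat X-M\|_F^2\le2\|X_T-M\|_1\le\tfrac12+14\Gamma .
\]
The left side is an integer, so it is at most $28\Gamma$. The expected error is at most $28\E\Gamma+e^{-d}\le C\Upsilon$. \qed

\section{Proof of Theorem~\ref{th:fast}}\label{app:fast}
Work on $\mathcal G$, and put $\varepsilon_t=\|X_t-M\|_F$ and $\tau=\|S\|_F$. The matrix $Z_t$ is the Frobenius projection of $X_t$ onto the convex set $\{Z:\|Z-Y\|\le\gamma\}$, which contains $M$. Hence
\[
\|Z_t-M\|\le2\gamma,\qquad\|Z_t-H\|_F\le\varepsilon_t+\tau .
\]
By Lemma~\ref{lem:pert},
\begin{equation}\label{eq:proj}
\|P_t-P\|_F+\|Q_t-Q\|_F\le2(\varepsilon_t+\tau)/\theta .
\end{equation}

We first show that $\|P_t^\perp H\|\le4\gamma$, by the argument behind Wedin's theorem. Let $x=\max(\|P_t^\perp P\|,\|Q_t^\perp Q\|)$. Since $H=MQ$ and $P_t^\perp Z_t=P_t^\perp Z_tQ_t^\perp$,
\[
P_t^\perp H=P_t^\perp(M-Z_t)Q+(P_t^\perp Z_t)\,Q_t^\perp Q .
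\]
Here $\|P_t^\perp Z_t\|\le\theta$, while the nonzero singular values of $H$ exceed $2\theta$. Thus
\[
2\theta\|P_t^\perp P\|\le\|P_t^\perp H\|\le2\gamma+\theta x .
\]
The transposed argument gives the same bound on $2\theta\|Q_t^\perp Q\|$. So $\theta x\le2\gamma$, and $\|P_t^\perp H\|\le4\gamma$.

Now write the matrix being rounded as $Y-P_t^\perp YQ_t^\perp=M+\mathcal T(W^\circ)+R_t$, where
\[
R_t=\big(P^\perp W^\circ Q^\perp-P_t^\perp W^\circ Q_t^\perp\big)-P_t^\perp HQ_t^\perp-P_t^\perp SQ_t^\perp .
\]
By \eqref{eq:proj}, the first term has Frobenius norm at most $2\gamma(\varepsilon_t+\tau)/\theta$. The second equals $P_t^\perp H(Q-Q_t)$, so its Frobenius norm is at most $8\gamma(\varepsilon_t+\tau)/\theta$. That of the third is at most $\tau$. Therefore
\[
\|R_t\|_F\le(\varepsilon_t+\tau)/40+\tau .
\]
At a wrong entry of $X_{t+1}$, either $|\mathcal T(W^\circ)_{ij}|\ge3/8$ or $|(R_t)_{ij}|\ge1/8$. Counting the two kinds of entries gives
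\[
\varepsilon_{t+1}^2\le8\Lambda+64\|R_t\|_F^2\le\tfrac14\varepsilon_t^2+8\Lambda+135\tau^2 .
\]
This recursion is deterministic on $\mathcal G$, so the dependence of $X_t$ on the data is harmless. It yields $\varepsilon_T^2\le\frac1{16}+11\Lambda+180\tau^2$. Since $\varepsilon_T^2$ is an integer, $\varepsilon_T^2\le22\Lambda+360\tau^2$. By Lemma~\ref{lem:tangent},
\[
\E\|\hat X-M\|_F^2\le C(\Xi+\tau^2)+e^{-d}.
\]
If $k\ge1$, then $e^{-d}\le\Xi$ by \eqref{eq:absorb}. If $k=0$, then $e^{-d}\le1\le\tau^2$. This proves the first inequality.

For the second, note that $c=(\nu/2\theta)^2\le2^{-10}$ and $p\deg M/\delta^2\le\nu^2$. For $i\le k$, the $i$th term of $\Xi$ is thus at most $\sigma_i^2e^{-c\sigma_i^2/\nu^2}$. For $i>k$ we have $c\sigma_i^2/\nu^2\le1$, so $\sigma_i^2\le3\sigma_i^2e^{-c\sigma_i^2/\nu^2}$. \qed

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}
We use Assouad's method \cite{Tsy} on the well-conditioned part of a cube. Let $h=\min(m,D)$, so that $D/2\le h\le D$. Choose pairwise disjoint column sets $I_l^+,I_l^-$ of size $w_l$, for $1\le l\le r$. For $\Theta\in\{\pm1\}^{h\times r}$, define $M_\Theta$ as follows. For $i\le h$ and each $l$, row $i$ has ones on $I_l^+$ if $\Theta_{il}=1$ and on $I_l^-$ otherwise. All other entries are zero. Then $\deg M_\Theta\le D$, and the first $h$ rows of $M_\Theta$ equal
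\[
\tfrac12\,[\mathbf 1,\Theta]\,\operatorname{diag}\big(\sqrt{2w_0},\dots,\sqrt{2w_r}\big)\,O^\top .
\]
The columns of $O$ are the normalized indicator of the union of all the sets and the normalized vectors $\mathbf 1_{I_l^+}-\mathbf 1_{I_l^-}$. They are orthonormal.

Call $\Theta$ good if all singular values of $[\mathbf 1,\Theta]$ lie in $[\sqrt h/2,2\sqrt h]$. In that case $hw_l/8\le\sigma_{l+1}(M_\Theta)^2\le2hw_l$, so $M_\Theta\in\mathcal M$. Let $\Theta$ be uniform. Multiplying the rows of $[\mathbf 1,\Theta]$ by independent random signs preserves its singular values and produces a matrix of independent signs. By \cite[Theorem 5.39]{Ver}, these singular values lie within $C\sqrt{r+1}+t$ of $\sqrt h$ with probability at least $1-2e^{-ct^2}$. For small enough $c_0$, $\Theta$ is therefore good with probability at least $3/4$.

Fix $(i,l)$, and let $\Theta'$ be $\Theta$ with that sign flipped. Both are good with probability at least $1/2$. The two targets differ in $2w_l$ entries. At each of them the Hellinger affinity of the observation is $a=\sqrt{pq}+\sqrt{(1-p)(1-q)}$. Since $p\le1/2$,
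\[
1-a=\tfrac12(\sqrt p-\sqrt q)^2+\tfrac12\big(\sqrt{1-q}-\sqrt{1-p}\big)^2\le\delta^2/p\le\tfrac12 .
\]
Hence $a\ge e^{-2\delta^2/p}$. By Le Cam's inequality \cite[Lemma 2.3]{Tsy}, the two laws of the data satisfy
\[
\sum_A\min\big(\PP_\Theta(A),\PP_{\Theta'}(A)\big)\ge\tfrac12a^{4w_l}\ge\tfrac12e^{-8w_l\delta^2/p}.
\]
We have $x^2+(1-x)^2\ge1/2$ for all real $x$. So the expected losses on these $2w_l$ entries, under $\Theta$ and under $\Theta'$, add up to at least $\frac12w_le^{-8w_l\delta^2/p}$. Averaging over the pairs in which both are good, and summing over $(i,l)$, gives
\[
\max_{M\in\mathcal M}\E\|\hat X-M\|_F^2\ge\frac h8\sum_{l=1}^rw_le^{-8w_l\delta^2/p}\ge\frac D{32}\sum_{l=0}^rw_le^{-8w_l\delta^2/p}.
\]
The last step holds because the term $l=0$ is at most the sum of the others. For every $M\in\mathcal M$, we have $Dw_l\ge\sigma_{l+1}^2/2$ and $8w_l\delta^2/p\le128\,\sigma_{l+1}^2/\nu^2$. The right side is thus at least $\Psi_{128}(M)/64$. \qed

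\end{document}
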